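# A Short Convergence Proof for Non-Accelerated Wirtinger Flow in Pixel Super-Resolution Phase Retrieval via a Quartic Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pixel super-resolution phase retrieval can be carried out by proximal Wirtinger flow with an amplitude-based fidelity function $F$ and a total variation regularizer $R$. A theorem of Gao, Yang and Cao states that, without momentum, the iterates converge to a stationary point for an explicit range of step sizes. In this work, we give a short proof that the whole sequence converges, assuming exact proximal steps. Stationarity refers to the first-order condition of the iteration, which in the Wirtinger normalization is that of $F/2+R$. Each update is written as a gradient step on a quadratic function, and all these quadratics are slices of one quartic polynomial. Sard's theorem and Bézout's bound then show that the iterates travel a finite distance. No smoothing, Hessian calculation or Kurdyka–Łojasiewicz theorem is used. The proof needs no coercivity assumption and allows every step size below twice the original bound.

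**Keywords:** phase retrieval; pixel super-resolution; Wirtinger flow; total variation; convergence analysis

## 1. Introduction

A lensless microscope records intensities summed over its sensor pixels, so both the phase and the subpixel structure of a sample must be recovered numerically. Gao, Yang and Cao [1] treat this pixel super-resolution (PSR) problem by proximal Wirtinger flow. Their Convergence Theorem 1 supplies a step size for the non-accelerated iteration directly from the optical model.

Proving such a theorem involves two tasks. The first is to show descent, although the fidelity function is nonconvex and has no Lipschitz gradient. The second is to pass from descent to convergence, since steps that tend to zero need not be summable.

For the first task, Xu et al. [2] obtained an explicit step size in the absence of pixel binning. Filbir and Melnyk [3] treated sums of intensities by smoothing the loss and bounding its Wirtinger Hessian, which shows that the gradients tend to zero. For the second task, the usual tool is the Kurdyka–Łojasiewicz (KL) inequality. It has been applied to regularized Fienup methods [4] and to difference-of-convex programs [5–7]. The closest result we know is that of Liu, Pong and Takeda [7] (Theorem 3.1). After a suitable splitting, it covers the step sizes of [1] whenever the objective has bounded sublevel sets.

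Nevertheless, this route has substantial prerequisites. The proof in [7] combines the subsequential convergence theorem of [6], a potential built from a convex conjugate, limiting subdifferentials, and the uniformized KL property [8]. Applying it also requires the KL theorem for nonsmooth semialgebraic functions [9].

In this work, we prove the theorem of [1], with total variation and exact proximal steps, without these tools. Descent follows from the Cauchy–Schwarz inequality and the expansion of a quadratic. A cubic substitution then removes the nonsmoothness of both terms at once. What remains is one lemma about polynomials, which we prove in full. The proof given by the authors of [1] is in a supplement that was not available to us, so our comparisons are with the arguments described above.

Several ingredients are borrowed. Majorization by Cauchy–Schwarz goes back at least to de Leeuw [10] and appears for phase retrieval in [4]. Subgradients serve as additional variables in [5,7], and smooth parametrizations of constraint sets are studied in [11,12]. The lemma adapts the talweg argument of D'Acunto and Kurdyka [13], whose close relation to the KL inequality is explained in [14]. Our contribution is the reduction to a single quartic polynomial, which lets that argument apply directly to this discrete, nonsmooth iteration.

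## 2. Problem Formulation

### 2.1. Forward Model

The measurements of a sample $x\in\mathbb C^n$ are modeled as

$$y_k^2=S|A_kx|^2,\qquad k=1,\dots,K,$$

where $A_k\in\mathbb C^{m\times n}$ is a sampling matrix and $S\in\mathbb R^{d\times m}$ contains the nonnegative binning weights. Squares, roots, moduli and quotients of vectors act entrywise. The amplitudes $y_k\in\mathbb R^d$ may be any nonnegative vectors and need not fit the model exactly.

We regard complex spaces as real Euclidean spaces, with $\langle a,b\rangle=\operatorname{Re}(a^{\mathsf H}b)$ and norm $\|\cdot\|$. The symbol $\nabla$ denotes the real gradient, and $\rho$ the spectral radius.

### 2.2. Regularized Inversion

The fidelity and regularization functions of [1] are

$$F(x)=\frac1{2K}\sum_{k=1}^K\Big\|\sqrt{S|A_kx|^2}-y_k\Big\|^2,\qquad R(x)=\lambda\|Dx\|_1,$$

where $\lambda\ge0$ and $D$ is the finite difference matrix. No property of $D$ will be used.

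Both functions are built from norms of linear maps, which we collect in one list. For each *pixel* $j=(k,i)$, put

$$B_j=\frac{1}{\sqrt{2K}}\operatorname{diag}\big(\sqrt{S_{i1}},\dots,\sqrt{S_{im}}\big)A_k,\qquad w_j=-\frac{(y_k)_i}{\sqrt{2K}}\le0 .$$

For each *edge* $j$, meaning a row of $D$, let $B_j$ be the corresponding row of $\lambda D$ and put $w_j=1$. Then $F(x)=\sum_{\rm pixels}(\|B_jx\|+w_j)^2$. Expanding the squares gives

$$\Phi(x):=\tfrac12F(x)+R(x)=\kappa+\tfrac12\langle x,Qx\rangle+\sum_jw_j\|B_jx\|, \tag{1}$$

where $\kappa$ is a constant and

$$Q=\sum_{\rm pixels}B_j^{\mathsf H}B_j=\frac1{2K}\sum_{k=1}^KA_k^{\mathsf H}\operatorname{diag}(s)A_k,\qquad s=S^{\mathsf T}\mathbf 1 .$$

## 3. Derivation of Convergence

### 3.1. Wirtinger Flow

The subdifferential of the Euclidean norm is

$$\operatorname{Sgn}(z)=\{p:\ \|p\|\le1,\ \langle p,z\rangle=\|z\|\}.$$

It equals $\{z/\|z\|\}$ for $z\neq0$ and the closed unit ball for $z=0$. The Wirtinger gradient of $F$ used in [1] is

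$$\frac1{2K}\sum_{k=1}^KA_k^{\mathsf H}\operatorname{diag}(A_kx)S^{\mathsf T}\Big(\mathbf 1-\frac{y_k}{\sqrt{S|A_kx|^2}}\Big).$$

When no denominator vanishes, this is the only element of

$$\mathcal G(x)=Qx+\sum_{\rm pixels}w_jB_j^{\mathsf H}\operatorname{Sgn}(B_jx).$$

At the remaining points we allow any element of $\mathcal G(x)$. This includes assigning any finite value to the undefined quotients, which selects $0\in\operatorname{Sgn}(0)$.

With zero momentum, Equations (5)–(7) of [1] become

$$x^{(t)}=\operatorname{prox}_{\gamma R}\big(x^{(t-1)}-\gamma g^{(t)}\big),\qquad g^{(t)}\in\mathcal G(x^{(t-1)}), \tag{2}$$

where $\operatorname{prox}_{\gamma R}(v)$ is the minimizer of $\frac1{2\gamma}\|x-v\|^2+R(x)$. This minimizer is characterized by $(v-x)/\gamma\in\partial R(x)$. The sum and chain rules for finite convex functions [15] (Section 23) give $\partial R(x)=\sum_{\rm edges}B_j^{\mathsf H}\operatorname{Sgn}(B_jx)$. Hence (2) reads

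$$x^{(t)}=x^{(t-1)}-\gamma\Big(Qx^{(t-1)}+\sum_jw_jB_j^{\mathsf H}p_j^{(t)}\Big),\qquad
p_j^{(t)}\in\begin{cases}\operatorname{Sgn}(B_jx^{(t-1)})&\text{for pixels},\\ \operatorname{Sgn}(B_jx^{(t)})&\text{for edges}.\end{cases} \tag{3}$$

A point $x$ is *stationary* if

$$0\in\mathcal G(x)+\partial R(x). \tag{4}$$

This is the fixed-point condition of (2), and it is the usual notion of stationarity for a difference of convex functions [7]. The factor $\frac12$ in (1) appears because the Wirtinger gradient is half the real gradient. Section 4.2 discusses both points.

### 3.2. Convergence Analysis

**Convergence Theorem 1.** *Let $\gamma>0$ satisfy $\gamma\rho(Q)<2$. For every starting point, the iterates (2) satisfy $\sum_t\|x^{(t)}-x^{(t-1)}\|<\infty$ and converge to a stationary point in the sense of (4). In particular, this holds under the condition of [1],*

$$\gamma\le2K\Big/\sum_{k=1}^K\rho\big(A_k^{\mathsf H}\operatorname{diag}(s)A_k\big). \tag{5}$$

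Condition (5) implies $\gamma\rho(Q)\le1$ by the triangle inequality for the spectral norm. The proof of the theorem uses the following lemma, which is proved in Section 3.3. We write $|I|$ for the length of an interval $I$.

**Lemma 1.** *Let $E$ be a real polynomial of degree at most four on $\mathbb R^N$, and let $Z\subset\mathbb R^N$ be bounded. Let $I_1,I_2,\dots$ be intervals with disjoint interiors, and let $\eta_t>0$. Suppose that $E$ attains each value in $I_t$ at some point of $Z$ where $\|\nabla E\|\le\eta_t$. Then $\sum_t|I_t|/\eta_t<\infty$.*

**Proof of Theorem 1.** Put $\Delta_t=x^{(t)}-x^{(t-1)}$ and $c=1/\gamma-\rho(Q)/2>0$.

*Step 1: Descent.* Equation (3) is a gradient step on the quadratic

$$q_t(x)=\kappa+\tfrac12\langle x,Qx\rangle+\sum_jw_j\langle p_j^{(t)},B_jx\rangle .$$

Therefore

$$q_t(x^{(t-1)})-q_t(x^{(t)})=\tfrac1\gamma\|\Delta_t\|^2-\tfrac12\langle\Delta_t,Q\Delta_t\rangle\ge c\|\Delta_t\|^2 . \tag{6}$$

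Compare $q_t$ with (1), using $\langle p_j^{(t)},B_jx\rangle\le\|B_jx\|$. At $x^{(t)}$ the edge terms agree and the other weights are nonpositive. At $x^{(t-1)}$ the pixel terms agree and the other weights are positive. Thus

$$\Phi(x^{(t)})\le q_t(x^{(t)})\le q_t(x^{(t-1)})\le\Phi(x^{(t-1)}). \tag{7}$$

The intervals $I_t=[q_t(x^{(t)}),q_t(x^{(t-1)})]$ therefore have disjoint interiors, and $|I_t|\ge c\|\Delta_t\|^2$.

*Step 2: Boundedness.* By (7), the nonnegative sequences $F(x^{(t)})$ and $R(x^{(t)})$ are bounded. Hence every sequence $B_jx^{(t)}$ is bounded. By (3), $x^{(t)}-x^{(0)}$ lies in $\sum_j\operatorname{range}B_j^{\mathsf H}=(\bigcap_j\ker B_j)^\perp$. On this subspace $\sum_j\|B_jx\|$ is a norm, so the iterates are bounded.

*Step 3: One polynomial for all steps.* Let

$$e(\theta)=\tfrac12(3-\|\theta\|^2)\,\theta .$$

The function $r(3-r^2)/2$ maps $[0,1]$ onto itself and $[0,2]$ into $[-1,1]$. Thus $e$ maps the closed unit ball onto itself, and $\|e(\theta)\|\le1$ for $\|\theta\|\le2$. Choose $\theta_j^{(t)}$ in the closed unit ball with $e(\theta_j^{(t)})=p_j^{(t)}$. Then $q_t=E(\cdot,\theta^{(t)})$ for the polynomial

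$$E(x,\theta)=\kappa+\tfrac12\langle x,Qx\rangle+\sum_jw_j\langle e(\theta_j),B_jx\rangle ,$$

which has degree at most four in the real coordinates.

If $p_j^{(t)}\in\operatorname{Sgn}(B_jx)$, then $\theta_j^{(t)}$ is an interior maximizer of $\langle e(\cdot),B_jx\rangle$ on the ball of radius two. It follows that $\nabla_{\theta_j}E(x,\theta^{(t)})=0$.

Let $Z_t$ be the segment from $(x^{(t-1)},\theta^{(t)})$ to $(x^{(t)},\theta^{(t)})$. By (3), each $\nabla_{\theta_j}E$ vanishes at one of its endpoints, and $\nabla_xE=-\Delta_t/\gamma$ at the first endpoint. By Step 2, all the segments lie in one ball $Z$, on which the polynomial map $\nabla E$ is Lipschitz. Hence there is a constant $L>0$, independent of $t$, such that

$$\|\nabla E\|\le L\|\Delta_t\|\quad\text{on }Z_t .$$

*Step 4: Convergence.* By the intermediate value theorem, $I_t\subset E(Z_t)$. Apply Lemma 1 with $\eta_t=L\|\Delta_t\|$, omitting the indices with $\Delta_t=0$. This gives

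$$\frac cL\sum_t\|\Delta_t\|\le\sum_t\frac{|I_t|}{\eta_t}<\infty .$$

Thus $x^{(t)}$ converges to a point $x^*$. Along a subsequence, every $p_j^{(t)}$ converges to some $p_j^*$, and $p_j^*\in\operatorname{Sgn}(B_jx^*)$ by the definition of $\operatorname{Sgn}$. Passing to the limit in (3) gives $Qx^*+\sum_jw_jB_j^{\mathsf H}p_j^*=0$, which is (4). ∎

### 3.3. Proof of the Lemma

Following the idea of [13], we pick a point of small gradient on almost every relevant level set and show that these points lie on a curve of bounded length. Two textbook facts are used.

* **Sard's theorem** [16]. For a $C^\infty$ map from an open subset of one Euclidean space to another Euclidean space, almost every point of the target is a regular value. That is, the derivative is surjective at all its preimages.
* **Bézout's bound** [17] (Section 11.5). For a square system of real polynomial equations, the number of solutions with invertible Jacobian is at most the product of the degrees.

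**Proof of Lemma 1.** Rescaling the variable multiplies all $\eta_t$ by one constant, so we may assume that $\|z\|\le\frac12$ on $Z$. Fix $T$ and put $\varepsilon=\min_{t\le T}\eta_t^2$. On the open unit ball $U$, define

$$G(z)=\|\nabla E(z)\|^2+\frac{\varepsilon}{1-\|z\|^2}.$$

By Sard's theorem, the map $(z,\mu)\mapsto\nabla G(z)-\mu\nabla E(z)$ has a regular value $a$ with $\|a\|<\varepsilon$. Then

$$\Gamma=\{(z,\mu)\in U\times\mathbb R:\ \nabla G(z)-\mu\nabla E(z)=a\}$$

is a smooth curve, possibly disconnected.

*Upper bound on the length.* After multiplication by $(1-\|z\|^2)^2$, the $N$ equations of $\Gamma$ are polynomial of degree at most nine. Add the equation $z_i=r$. The resulting square system has invertible Jacobian at every solution where $dz_i\ne0$ along $\Gamma$. By Bézout's bound, there are at most $9^N$ such solutions for each $r\in(-1,1)$. Changing variables on each arc where $dz_i\neq0$ gives

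$$\int_\Gamma|dz_i|\le2\cdot9^N,\qquad i=1,\dots,N. \tag{8}$$

*Lower bound on the length.* Let $t\le T$, and let $v\in I_t$ be a regular value of $E$. Since $G\to\infty$ at the boundary of $U$, the function $G-\langle a,\cdot\rangle$ attains its minimum on $U\cap\{E=v\}$ at some point $z$. The Lagrange multiplier rule gives $(z,\mu)\in\Gamma$ for some $\mu$. Comparing $z$ with the point of $Z$ provided by the hypothesis, we find

$$\|\nabla E(z)\|^2\le G(z)-\langle a,z\rangle\le\eta_t^2+\tfrac43\varepsilon+\tfrac12\varepsilon<4\eta_t^2 .$$

Let $\Gamma_t$ be the open part of $\Gamma$ where $E(z)\in\operatorname{int}I_t$ and $\|\nabla E(z)\|<2\eta_t$. By the preceding argument and Sard's theorem, $E$ takes almost every value of $I_t$ on $\Gamma_t$. Therefore

$$|I_t|\le\int_{\Gamma_t}|dE|\le2\eta_t\sum_{i=1}^N\int_{\Gamma_t}|dz_i| .$$

The sets $\Gamma_t$ are disjoint, so (8) yields $\sum_{t\le T}|I_t|/\eta_t\le4N\cdot9^N$. This bound does not depend on $T$. ∎

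## 4. Examples and Scope

### 4.1. System Configuration

The phase modulation system of [1] satisfies $\rho(A_k^{\mathsf H}\operatorname{diag}(s)A_k)\le1$ for all $k$. Hence $\rho(Q)\le\frac12$, and Theorem 1 covers every $0<\gamma<4$, including the value $\gamma=2$ chosen there.

The condition $\gamma\rho(Q)<2$ cannot be relaxed in general. If all $y_k=0$ and $\lambda=0$, then $x^{(t)}=(I-\gamma Q)^tx^{(0)}$. Started at a leading eigenvector of $Q$, this sequence does not converge when $\gamma\rho(Q)\ge2$.

### 4.2. The Notion of Stationarity

Two examples show why stationarity is read as (4). In both, $n=2$, $K=1$, $S$ is an identity matrix, and $R(x)=|x_1-x_2|$.

First, take $A_1x=\sqrt2\,(x_1,x_2)$ and $y_1=\sqrt2\,(1,5)$. At $x=(2,4)$, the Wirtinger gradient is $(1,-1)$ and $\nabla R=(-1,1)$. The iteration stays at this point, although $\nabla(F+R)=(1,-1)\neq0$. Thus the iteration as printed in [1] belongs to $F/2+R$. To target $F+R$, one uses $\lambda/2$ in the proximal step, and Theorem 1 applies unchanged.

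Second, take $A_1x=\sqrt2\,(x_1,x_2,x_1-x_2)$ and $y_1=\sqrt2\,(1,3,1)$. At $x=(2,2)$ the third denominator vanishes. With the selection $0\in\operatorname{Sgn}(0)$ the iteration stays at this point, although $\Phi$ is differentiable there with gradient $(1,-1)$. Where a denominator vanishes, the two terms must therefore be differentiated separately, as in (4). At all other points, (4) is the ordinary condition $-\frac12\nabla F(x)\in\partial R(x)$.

### 4.3. Other Convex Regularizers

Step 1 alone gives a weaker conclusion for any closed convex $R$ that is bounded below and finite at $x^{(0)}$. Put $\xi^{(t)}=-\Delta_t/\gamma-g^{(t)}\in\partial R(x^{(t)})$, and replace the edge terms of $q_t$ by the affine minorant $R(x^{(t)})+\langle\xi^{(t)},x-x^{(t)}\rangle$. Then (6) and (7) hold as before, and summation gives

$$c\sum_t\|\Delta_t\|^2\le\Phi(x^{(0)})-\inf\Phi .$$

If $x^{(t)}\to x^*$ along a subsequence, then $x^{(t-1)}\to x^*$ along it as well. On a further subsequence, $g^{(t)}\to g\in\mathcal G(x^*)$ and $\xi^{(t)}\to-g$. The graph of $\partial R$ is closed, so every cluster point is stationary. We do not claim convergence of the whole sequence in this generality.

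For $R=0$ we have $\Delta_t=-\gamma g^{(t)}$. Step 1 thus already shows that the gradients tend to zero, which is the conclusion obtained in [3] from a Hessian estimate.

## 5. Conclusions

We proved that non-accelerated Wirtinger flow for PSR phase retrieval, with total variation and exact proximal steps, converges to a point satisfying (4) whenever $0<\gamma\rho(Q)<2$. This includes the step sizes of [1]. The proof has one mechanism: a step of length $\delta$ crosses an interval of values of length at least $c\delta^2$ of a fixed polynomial, whose gradient along the step is at most $L\delta$. Lemma 1 turns this into a bound on the total distance traveled. As in the theorem of [1], the iteration with Nesterov's momentum is not covered.
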